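\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\clH}{\overline{\mathcal{H}}}

\title{A short proof of the characterization of\\ computable agnostic universal online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which hypothesis classes can a program learn online when the labels may be arbitrary? Kalociński and Steifer (2025) answered this question for universal online learning. A computable agnostic learner exists exactly when a total computable learner exists for the realizable case, and exactly when the closure of the class lies in a computably listed family of total functions. We give an elementary, self-contained proof of about one page. Both necessity statements follow from one diagonal argument that looks at a single round at a time. The agnostic learner is a form of regret matching. It uses only rational arithmetic, and its analysis consists of expanding a square.
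\end{abstract}

\section{Introduction}

Online learning theory describes when labels can be predicted from the labels seen before. \citet{littlestone} characterized the classes that admit a uniform mistake bound. \citet{bousquet} did the same for \emph{universal} online learning, where the number of mistakes only has to be finite on each realizable sequence. Neither result asks whether the learner can be programmed.

\citet{ks} added that requirement. Their main characterization (Theorem~5 in their paper) equates three properties of a class: learnability by a total program, containment of its closure in a recursively enumerably representable ($RER$) class, and agnostic learnability by a randomized program.

The equivalence of the first two properties has its roots in inductive inference. It rests on learning by enumeration \citep{gold} and locking sequences \citep{blum}, and it parallels the characterization of next-value prediction by \citet{bf}. \citet[Section~4.2]{lu} recently gave a brief proof of its deterministic, fixed-target analogue. The work lies in the third property, for which we know of no proof other than the original. In one direction, that proof runs exponential weights with restarts and samples from computable real probabilities. In the other, it derandomizes the learner through a change of measure and a limit argument.

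In this paper we replace both arguments by shorter ones. The tools are known. Simulating a randomized machine on all coin sequences goes back to \citet{deleeuw}, and our diagonal play is the one in the Projection Lemma of \citet{ks}. The weight update is regret matching$^+$ \citep{tammelin14,tammelin15}, whose quadratic analysis descends from \citet{blackwell} and \citet{hart}. Admitting experts gradually is also standard \citep{hutter,ks}. What we add is two observations: a fixed threshold of $1/3$ lets the diagonal play defeat the randomized learner directly, and regret matching makes the computability of the agnostic learner immediate.

\section{Main results}

We fix the model in Section~\ref{sec:setting} and state the characterization in Section~\ref{sec:agnostic}. Section~\ref{sec:discussion} compares the two proofs. Section~\ref{sec:proofs} contains the whole argument, whose only outside fact is the compactness of $\{0,1\}^{\N}$.

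\subsection{Setting}\label{sec:setting}

A \emph{hypothesis} is a function $\N\to\{0,1\}$, and $\cH$ is any set of hypotheses. Its \emph{closure} $\clH$ consists of the hypotheses that agree, on each finite set, with some member of $\cH$. This is its closure in the product topology.

A class is $RER$ if its members are the functions computed by a computably enumerable set of programs. Thus a nonempty $RER$ class is a list $z_1,z_2,\dots$ of hypotheses, possibly with repetitions, such that $(i,x)\mapsto z_i(x)$ is computable.

In round $t=1,2,\dots$, Adversary presents $x_t\in\N$, Learner guesses a label, and Adversary reveals $y_t\in\{0,1\}$. We call the sequence $(x_t,y_t)_{t\ge1}$ a \emph{play}. A \emph{sample} is a finite sequence of such pairs, and $S_t$ denotes the sample seen before round $t$. A play is \emph{realizable} if every $S_t$ agrees with some member of $\cH$. It is \emph{labeled by} $h$ if $y_t=h(x_t)$ for all $t$.

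A \emph{learner} is a program $L$, possibly tossing fair coins, that maps a sample and a number to a label. It is \emph{total} if it is deterministic and always halts. It is \emph{almost total} if, with probability one, it halts on all inputs. As there are countably many inputs, this is the same as halting with probability one on each input. On a given play, we write
\[
m_t=\Pr[L(S_t,x_t)\ne y_t]
\]
for the probability of a mistake in round $t$.

\begin{definition}[realizable learning]
A total learner \emph{universally online learns} $\cH$ if it makes finitely many mistakes on each realizable play.
\end{definition}

\subsection{Agnostic learning}\label{sec:agnostic}

On an arbitrary play, the expected regret against $h$ after $n$ rounds is
\[
R_n(h)=\sum_{t\le n}\bigl(m_t-\mathbf 1[h(x_t)\ne y_t]\bigr).
\]

\begin{definition}[agnostic learning]\label{def:agnostic}
An almost total learner \emph{agnostically learns} $\cH$ if $\limsup_n R_n(h)/n\le0$ for every play and every $h\in\clH$.
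\end{definition}

\begin{restatable}[Kalociński and Steifer]{theorem}{Main}\label{thm:main}
For any class $\cH$, these three conditions are equivalent.
\begin{enumerate}
\item[(1)] Some total learner universally online learns $\cH$.
\item[(2)] Some $RER$ class $\cZ$ contains $\clH$.
\item[(3)] Some almost total learner agnostically learns $\cH$.
\end{enumerate}
\end{restatable}

In Definition~\ref{def:agnostic}, the comparator $h$ stays fixed as $n$ grows. This is the guarantee that \citet[Appendix~B]{ks} prove. By Lemma~\ref{lem:closure}, it is also the convention of competing with each realizable labeling, used for instance by \citet{hw}.

The formula printed in Definition~3 of \citet{ks} differs: it reselects the best $h\in\cH$ at every horizon, which gives the regret $\max_{h\in\cH}R_n(h)$.\footnote{The printed difference also has its two terms in the opposite order, which we take to be a misprint. Example~\ref{ex:blocks} applies equally to its absolute value. A mere upper bound on the reversed difference is met by random guessing for the class of finitely supported functions, whose closure is uncountable.} That quantity is at least $R_n(g)$ for every $g\in\clH$, so our proof that (3) implies (1) and (2) covers this reading too. The converse is false under it, as the next example shows. The theorem must therefore be read with a fixed comparator.

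\begin{example}\label{ex:blocks}
Split the positive integers into consecutive blocks $B_1,B_2,\dots$ with $|B_k|=10^k$. Let $\cH$ consist of the functions whose support lies within one block. This class is $RER$ and equals its closure, so it satisfies (2). Given any almost total learner, put $x_t=t$ and choose $y_t$ so that $m_t\ge1/2$. If $n$ is the last element of $B_k$, the hypothesis that copies the labels on $B_k$ errs at most $n-10^k\le n/10$ times in the first $n$ rounds. Hence $\max_{h\in\cH}R_n(h)\ge 2n/5$ for infinitely many $n$.
\end{example}

\section{Discussion}\label{sec:discussion}

For $(3)\Rightarrow(2)$, the original proof simulates the learner to a precision that improves with the round. It forms a product of the resulting conditioned measures, bounds the accumulated error, and appeals to dominated convergence and Markov's inequality. Along the way it passes from convergence in mean of the mistake frequency to almost sure convergence, which does not follow from dominated convergence. We need none of these steps, because expected regret depends only on the individual probabilities $m_t$.

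For $(2)\Rightarrow(3)$, the original proof cites the finite-horizon bound for exponential weights. It restarts that algorithm on blocks of doubling length, retunes the learning rate on each block, and then shows how to sample from computable real probabilities. Our learner has no learning rate and never restarts. All its numbers are rational, and its regret bound
\[
R_n(z_i)\le i^2+n^{3/4}
\]
is proved in full below. The exponent is chosen for convenience, since the theorem asks for no rate. Admitting $z_i$ in round $2^i$ instead of round $i^2$ gives $2^i+\sqrt{n\log_2 n}$ by the same calculation.

\section{Proofs}\label{sec:proofs}

\subsection{A helpful lemma}

The following standard fact corresponds to Lemmas~1 and~2 of \citet{ks}.

\begin{lemma}\label{lem:closure}
A play is realizable if and only if it is labeled by a member of $\clH$.
\end{lemma}

\begin{proof}
A play labeled by a member of $\clH$ is realizable by the definition of closure. Conversely, for a realizable play the sets $\{h\in\clH: h\text{ agrees with }S_t\}$ are nonempty, closed and decreasing in $t$. By compactness they have a common element.
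\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\Main*

\begin{proof}
\textbf{Each of (1) and (3) implies (2).}
Let $L$ witness either condition. In both cases,
\begin{equation}\label{eq:few}
\sum_{t\le n}m_t=o(n)\quad\text{on every play labeled by a member of }\clH. \tag{$*$}
\end{equation}

Given a sample $S$ and a number $x$, compute a label $D(S,x)$ as follows. For $s=1,2,\dots$, run $L(S,x)$ for $s$ steps on each of the $2^s$ strings of $s$ coin tosses. Stop when some label is returned by more than a third of these runs, and output that label (choose $0$ if both qualify).

As $s$ grows, the fraction of runs returning $b$ increases to $\Pr[L(S,x)=b]$. One of these two limits is at least $1/2$, so the search stops. Thus $D$ is total computable, and
\[
\Pr[L(S,x)=D(S,x)]>1/3\quad\text{for all }S,x.
\]

Samples can be computably listed, so $\cZ=\{D(S,\cdot):S\text{ a sample}\}$ is $RER$. Suppose that $h\in\clH\setminus\cZ$. Then we can build a play recursively by choosing $x_t$ with $D(S_t,x_t)\ne h(x_t)$ and setting $y_t=h(x_t)$. This play does not depend on the coins of $L$. It is labeled by $h$, and it has $m_t>1/3$ in every round, contradicting~\eqref{eq:few}. Hence $\clH\subseteq\cZ$.

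\medskip
For the remaining implications, list $\cZ$ computably as $z_1,z_2,\dots$, adding the zero function if $\cZ$ is empty.

\medskip\noindent
\textbf{(2) implies (1).}
In round $t$, predict $z_i(x_t)$ for the least $i\le t$ such that $z_i$ agrees with $S_t$. Predict $0$ if there is no such $i$. This learner is total. By Lemma~\ref{lem:closure}, a realizable play is labeled by some $z_j$; take the least such $j$. Each of $z_1,\dots,z_{j-1}$ is contradicted in some round. So the learner eventually follows $z_j$ forever and makes no more mistakes.

\medskip\noindent
\textbf{(2) implies (3).}
Give each index $i$ a weight $w_i$, initially $0$. Call $i$ \emph{active} in round $t$ if $i^2\le t$. In round $t$, the learner draws an active $i$ with probability proportional to $w_i$ and predicts $z_i(x_t)$. If all weights are zero, it predicts $0$. Once $y_t$ is revealed, each active weight is replaced by
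\[
w_i'=\max(0,\,w_i+r_i),\qquad\text{where }r_i=m_t-\mathbf 1[z_i(x_t)\ne y_t]\in[-1,1].
\]

The update uses the probability $m_t$ and not the outcome of the draw. By induction, the weights are therefore rational numbers that can be computed exactly from the sample. So the learner has to output $1$ with a known rational probability $a/b$. It does this by drawing uniform $b$-bit integers $u$ until $u<b$, and then outputting $1$ if and only if $u<a$. This halts with probability one, so the learner is almost total.

Now fix a play and a round $t$, and let sums range over the active indices. We have $\sum_i w_ir_i=0$, because either all weights vanish or $m_t$ is the weighted average of the losses $\mathbf 1[z_i(x_t)\ne y_t]$. At most $\sqrt t$ indices are active, so
\[
\sum_i (w_i')^2\le\sum_i(w_i+r_i)^2=\sum_i w_i^2+\sum_i r_i^2\le\sum_i w_i^2+\sqrt t .
\]
Each index becomes active with weight zero. Hence after $n$ rounds the squared weights sum to at most $n^{3/2}$, and every weight is at most $n^{3/4}$.

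Since $w_i'\ge w_i+r_i$, the weight $w_i$ is at least the regret against $z_i$ accumulated while $i$ was active. There are fewer than $i^2$ other rounds, and each contributes at most $1$. Therefore
\[
R_n(z_i)\le i^2+n^{3/4}\quad\text{for all }i,n.
\]
Every member of $\clH$ is some $z_i$, which proves (3).
\end{proof}

\end{document}
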